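# Learning to Transmit Over Arbitrary Noise Sequences: The Query–Regret Frontier for Erasures and Bit Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$ uses of a binary channel whose noise is an arbitrary unknown sequence, fixed in advance. The terminals share randomness, and the transmitter may query the receiver $q$ times. The *regret* is the amount by which the number of bits delivered in order, with probability at least $1-1/T$, falls short of $T$ times the empirical capacity. We determine how the minimax regret depends on $q$, for $q$ large and $T$ sufficiently large relative to $q$. Three laws appear: (i) for erasures the regret is $(1+o(1))\,T\ln q/q$; (ii) for bit flips it is $\Theta(T/q^3)$; and (iii) for bit flips whose overall fraction is at most a known $p_0\in(0,1/2)$, it is $T\exp(-\Theta(q/\log q))$. The upper bounds use fixed query times and one count per reply. The lower bounds hold for all codes, with adaptive query times and replies of unlimited length.

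## I. Introduction

A transmitter that does not know its channel needs feedback to find the right rate. Balasundaram and Jagannathan [1] asked how often it must request this feedback. For i.i.d. erasures, and under a step approximation of the block error, they obtained regret $O(T^{2/3})$ with one query and $O(\sqrt T)$ with $O(\log T)$ queries. They left open the frontier between queries and regret, as well as bit flips and noise with memory.

We find this frontier when the noise has no statistical model at all. The target is then the *empirical capacity*, the capacity of the memoryless channel with the same overall noise rate. Shayevitz and Feder [2] reached it with feedback after every symbol. Eswaran, Sarwate, Sahai and Gastpar [3] asked how much feedback is required and showed that a vanishing rate suffices. Their scheme uses the feedback link more than $\sqrt T$ times.

As in [3], the noise is fixed in advance, the terminals share randomness, and the receiver must reliably decode a prefix of the message. We prove the following minimax laws for large $q$.

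| Noise | Regret with $q$ queries | Range |
|---|---|---|
| Arbitrary erasures | $(1+o(1))\,T\ln q/q$ | $T\ge T_0(q)$ |
| Arbitrary flips | $\Theta(T/q^3)$ | $q\le T^{1/30}$ |
| Flips of overall rate at most $p_0<\frac12$ | $T\exp(-\Theta(q/\log q))$ | regret at least $T^{9/10}$ |

Thus erasures need far more queries than flips. Between two queries, a code cannot finish a piece of the message on one channel without wasting channel uses on a better one. Erasure capacity is linear in the noise rate, so nothing compensates for this waste. Flip capacity is strictly convex, so a fluctuating channel carries more than the target, and the surplus pays for the waste. The cubic law comes from flip rates near $1/2$, where one short burst of good channel uses can multiply the target.

**Related Work.** The closest work is [2], [3]. The scheme of [2] also handles noise that reacts to past transmissions, which we do not consider. Lomnitz and Feder [4] treat general channel sequences and bound the cost of learning the input distribution, a cost that is absent here. Gupta, Guruswami and Zhang [5] count feedback rounds for a different objective, the fraction of adversarial errors that can be corrected. We are not aware of earlier matching bounds on the number of rounds needed to approach the empirical capacity.

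Several of our tools are borrowed. Randomly placed pilots are from [3]. Sharing a block among unfinished packets according to their missing information is used in hybrid ARQ with a known fading law [6], [7]. Our protection against bursts is a form of priority encoding [8], and our rate prediction is follow-the-leader [9]. The converses use the blowing-up method of Ahlswede, Gács and Körner [10].

**Organization of the Paper.** Section II sets up the model. Section III describes the strategies and states the upper and lower bounds. Section IV lists what remains open. The proofs are in the Appendices.

## II. Preliminaries and Problem Formulation

### A. Notation

The noise is a sequence $z\in\{0,1\}^T$, and $p(z)$ is its fraction of ones. The *erasure channel* outputs $Y_j={?}$ if $z_j=1$ and $Y_j=X_j$ otherwise. The *flip channel* outputs $Y_j=X_j\oplus z_j$. Their capacities at noise rate $p$ are $C(p)=1-p$ and $C(p)=1-h(p)$, where $h$ is the binary entropy. We write $\log$ for the binary logarithm, $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$.

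We also describe a memoryless channel by its *quality* $\theta$ and write its capacity as $\psi(\theta)$. For erasures, $\theta=1-p$ and $\psi(\theta)=\theta$. For flips, $\theta=1-2p$ and

$$\psi(\theta)=\frac1{\ln2}\sum_{k\ge1}\frac{\theta^{2k}}{2k(2k-1)}.\tag{1}$$

Times and message lengths are measured in units of $T$, so the horizon is $\mathbb I=(0,1]$. Rounding an endpoint to a whole slot changes counts by $O(1)$. This is absorbed by our error terms, and we suppress it.

### B. Preliminaries on Entropy and Concentration

Besides Hoeffding's inequality, we use two published results.

**Theorem II.1** (Wyner and Ziv [11]). *For the flip channel and $\lambda\in[0,1]$, the map $\psi(\theta)\mapsto\psi(\lambda\theta)$, $\theta\in[0,1]$, is concave.*

**Theorem II.2** (Marton [12]). *If a product measure on $N$ coordinates gives a set probability at least $\delta$, then it gives probability at least $1-\delta$ to the points within Hamming distance $\sqrt{2N\ln(1/\delta)}$ of that set.*

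### C. Problem Formulation

The message $M$ is uniform on $\{0,1\}^T$. The terminals share a random seed $U$, independent of $M$.

**Definition 1** (Strategy with $q$ queries). At most $q$ queries are made. The time of each is a function of $U$ and the earlier replies. A reply is any function of $U$ and the outputs so far. Each input is a function of $U$, $M$ and the replies already received. At the end, the receiver outputs a binary string of a length that it chooses.

**Definition 2** (Regret). A strategy has regret at most $\rho T$ on $\mathcal Z\subseteq\{0,1\}^T$ if, for every $z\in\mathcal Z$, with probability at least $1-1/T$ its output is a prefix of $M$ of length at least $T\,(C(p(z))-\rho)$.

We write $\mathcal R_{\rm er}(T,q)$ and $\mathcal R_{\rm fl}(T,q)$ for the infimum regret on $\{0,1\}^T$ over the two channels.

### D. Choice of Benchmark

An oracle told $p(z)$ in advance can send $TC(p(z))-O(\log T)$ bits with a random code. Our regret therefore measures the cost of not knowing the noise rate, as in [1].

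Our criterion differs from the expected throughput of [1]. Following [2], [3], we count only a reliably decoded prefix. If isolated bits counted, uncoded transmission would already be optimal against erasures. Our guarantees hold for each $z$, so they also apply to any noise process independent of $(U,M)$, Markovian or otherwise.

## III. Transmission Strategies and Analyses

### A. Deficit Queues

We first describe strategies in a continuous model. Fix times $0\le t_1<\dots<t_{n+1}\le1$. Block $i$ is $(t_i,t_{i+1}]$ and has length $L_i$. Its capacity $c_i\in[0,1]$ is revealed when it ends.

A *queue policy* uses $c_1,\dots,c_{i-1}$ to choose a density $\mu_i\ge0$ on $[0,\infty)$ with $\int\mu_i\le L_i$. The *deficit* of the message prefix of length $s$ evolves as

$$x_1=s,\qquad x_{i+1}=x_i-\int_0^{x_i}\min\{1,c_i\mu_i(y)\}\,dy.\tag{2}$$

In words, the missing information is queued in message order, and position $y$ of the queue gets $\mu_i(y)\,dy$ channel uses. We call $s$ *cleared* if $x_{n+1}=0$.

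**Theorem III.1.** *Let $T$ be large, $\zeta=T^{-1/9}$ and $n\le1/\zeta$. Every queue policy can be implemented with at most $n$ queries at fixed times. For every $z$, with probability at least $1-1/T$:*

1. *the values fed to the policy satisfy $\sum_iL_i|c_i-C(p_i)|\le\zeta^2$, where $p_i$ is the noise rate in block $i$;*
2. *the output is a prefix of $M$, and its length is at least $T(s-4\zeta)$ for every cleared $s\le1$.*

For erasures, the reply is the empirical erasure rate, exactly as in [1]. For flips, it is the number of flipped pilots.

### B. Limits on Arbitrary Codes

The converses rest on the fact that every code has a quantity that behaves like a deficit.

A *profile* is a sequence of qualities $\theta_j\in[0,1]$. It generates independent noise bits with these qualities. Write $\bar\theta$ for its mean, and $\psi(I)=T^{-1}\sum_{j\in I}\psi(\theta_j)$ for the capacity of a time interval $I$.

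We run the strategy on several profiles at once, with the same $(U,M)$ and with coupled noise. For erasures, $z_j=1$ when a uniform variable attached to slot $j$ exceeds $\theta_j$. For flips, $z_j$ is the parity, at time $\frac12\ln(1/\theta_j)$, of a unit-rate Poisson process attached to slot $j$. When $\theta_j=0$ it is a separate fair bit attached to that slot.

Fix a profile, and let $Q$ be its output law under i.i.d. uniform inputs. Let $M^s$ be the message prefix of length $s$, and $Y^t$ the outputs up to time $t$. For $I=(t,t']$ define the random variables

$$g_s(I)=\frac1T\log\frac{\mathbb P(Y_I\mid U,M^s,Y^t)}{Q(Y_I)},\qquad w(I)=g_0(I),\qquad d_s(t)=-\frac1T\log\mathbb P(M^s\mid U,Y^t).$$

We call $d_s\ge0$ the deficit and $w$ the *waste*. Each $g_s$ is additive over adjacent intervals and vanishes where the quality is $0$. Bayes' rule gives

$$d_s(0)=s,\qquad d_s(t')=d_s(t)-g_s(I)+w(I).\tag{3}$$

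Call $I$ *free* if no query falls strictly inside it. This is determined by $(U,Y^t)$. Profiles that agree up to time $t$ have identical runs, and identical values of the quantities above, up to time $t$.

We compare a quality $\theta$ with a better quality $\tilde\theta$ in three cases, each with its constants $\alpha,\eta$:

- **(a)** Erasures, with $2/T\le\theta\le1/2$ and $\tilde\theta=1$. Here $\alpha=0$ and $\eta=\theta$.
- **(b)** Flips, with $0<\theta<\tilde\theta$. Here $\alpha=0$ and $\eta=(\theta/\tilde\theta)^2$.
- **(c)** Flips, with $0<\theta<\tilde\theta=\frac12$. Here $\eta=2\theta\operatorname{artanh}\theta/\operatorname{artanh}\frac12\ge3\theta^2$ and $\alpha=\psi(\theta)-\eta\psi(\frac12)$.

**Theorem III.2.** *Let a strategy have regret at most $\rho T$ on $\mathcal Z$. Take at most $\sqrt T$ profiles, each producing noise in $\mathcal Z$ with probability at least $1-1/T$. For flips, let all qualities be at most a constant less than $1$. Put $\kappa=T^{-1/2}\log^2T$. For large $T$ there is an outcome at which the following hold for all these profiles, all $s$ and all $I=(t,t']$.*

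1. *The output is correct, and its length $K$ satisfies $K\ge\psi(\bar\theta)-\rho-\kappa$ and $d_K(1)\le\kappa$.*
2. *$-\kappa\le g_s(I)\le\psi(I)+\kappa$.*
3. *Suppose that two profiles agree up to $t$, that $I$ is free, and that they are constant on $I$ with values $\theta,\tilde\theta$ as in (a), (b) or (c). Then $g_s(I)\le\alpha|I|+\eta\tilde g_s(I)+\kappa$, where a tilde marks the second run.*

We record three consequences at this outcome. By (3) and parts 1 and 2,

$$d_s(t')\ge d_s(t)-\psi(I)-2\kappa,\tag{4}$$

$$w(\mathbb I)\le\psi(\mathbb I)-\psi(\bar\theta)+\rho+3\kappa,\qquad w(I)\le w(I')+2\kappa\ \text{ for } I\subseteq I'.\tag{5}$$

In part 3, the inequality $\tilde d_s(t')\ge0$ gives $\tilde g_s(I)\le d_s(t)+\tilde w(I)$. Hence, in cases (a) and (b),

$$d_s(t')\ge(1-\eta)\,d_s(t)-\tilde w(I)_+-2\kappa.\tag{6}$$

So a code that shrinks a deficit quickly without a query would have been wasteful on a better channel.

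### C. Equal Windowing for Erasures

Use $q$ blocks of length $L=1/q$, each with the density

$$\mu(y)=\mathbf 1\{y\le L-2L^2\}+Ly^{-1/2}\,\mathbf 1\{0<y\le L^2\}.\tag{7}$$

The first term alone would never waste a channel use, but it only shrinks deficits geometrically. The second term finishes the small ones. This policy is optimal, including its leading constant.

**Theorem III.3.** *Let $q$ be large. If $q\le T^{1/10}$, Equal Windowing has regret at most $(\ln q+O(1))\,T/q$. Conversely, for all $T\ge T_0(q)$,*

$$\mathcal R_{\rm er}(T,q)\ge\bigl(\ln q-O(\ln\ln q)\bigr)\,T/q.$$

### D. Graded Windowing for Flips

For flips we use blocks that shrink toward both ends of the horizon. The parameters are $\epsilon\in(0,\frac1{100}]$, $a_0\in(0,1]$, $\omega>0$ and $\beta\in\{0,\frac14\}$. Let $\gamma\le1$ be a small absolute constant. Starting at $t_1=\epsilon$, put

$$\tau_i=\min(t_i,1-t_i),\qquad W_i=\omega\tau_i^\beta,\qquad k_i=W_i/\gamma,\qquad L_i=\tau_i/k_i,$$

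and stop at the first $t_{n+1}\ge1-\epsilon$.

The policy predicts the *amplitude* $a_i=\sqrt{c_i}$ by a running mean. Define

$$A_i=\sum_{j<i}L_ja_j,\qquad m_i=\max(a_0,A_i/t_i),\qquad E_i=L_im_i^2,\qquad r_i=a_i/m_i,$$

with $r_0=1$. Thus $E_i$ is the information that block $i$ is predicted to carry. Let $u_i=2^{-11}\bigl((1-r_{i-1})_+^2+\epsilon\bigr)$. The policy uses $\mu_i(x)=f_i(x/E_i)/m_i^2$, where

$$f_i(y)=\max(1-8y,\,b_i)\,\mathbf 1\{y\le W_i\}+64\cdot\mathbf 1\{y\le u_i\}+\frac{16}{W_iy}\,\mathbf 1\Bigl\{W_i<y\le\frac{16}{W_im_i^2}\Bigr\},\tag{8}$$

and $b_i>0$ is chosen so that $\int f_i=1$.

When the prediction is right, the slope in the first term squares a small deficit. The second term flushes the front of the queue after a disappointing block. The third term reaches far ahead in case of a burst.

**Theorem III.4.** *Let $T$ be large and $n\le1/\zeta$. Suppose that for all $i\le n$,*

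$$W_i\ge\max\{16,\ln\ln(1/\epsilon)\},\qquad \frac{16}{W_i}\ln_+\frac{16}{W_i^2a_0^2}\le\frac1{16}.\tag{9}$$

*Then, on $\{z:C(p(z))\ge a_0^2\}$, Graded Windowing has regret*

$$T\cdot O\Bigl(\epsilon+\zeta+\sum_{i:\,W_i<4/a_0}L_iW_i^{-3}\Bigr).$$

The two values of $\beta$ give the upper bounds in our two main results.

**Theorem III.5.** *There is an absolute constant $q_0$ such that, for $q_0\le q\le T^{1/30}$,*

$$\mathcal R_{\rm fl}(T,q)=\Theta(T/q^3).$$

To see the exponent, consider a channel of quality about $1/q$ and capacity about $1/q^2$. One good block multiplies its empirical capacity by a large constant. To be ready for this, a code must give a share of order $1/q$ of each block to bits that are normally never decoded.

This obstruction disappears when the overall flip rate is bounded away from $1/2$, even though the local flip rate remains arbitrary.

**Theorem III.6.** *Fix $p_0\in(0,1/2)$. There is $\rho_0>0$ such that, for $T^{-1/10}\le\rho\le\rho_0$, the least number of queries that achieves regret $\rho T$ over the flip channel on $\{z:p(z)\le p_0\}$ is*

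$$\Theta\bigl(\log(1/\rho)\,\log\log(1/\rho)\bigr).$$

*Both $\rho_0$ and the implied constants depend only on $p_0$.*

The first factor counts the time scales before the deadline. On each scale a deficit must be brought to zero, and one query can at best square it.

### E. Comparison of the Three Laws

Fix a small gap $\rho$ to the empirical capacity and let $T$ grow. The required number of queries stays bounded. It is $(1+o(1))\rho^{-1}\ln\rho^{-1}$ for erasures, $\Theta(\rho^{-1/3})$ for flips, and $\Theta(\log\rho^{-1}\log\log\rho^{-1})$ for flips of rate at most $p_0$. In the last case, regret $T^{9/10}$ takes $\Theta(\log T\log\log T)$ queries. In all three cases, adaptive timing and complete output feedback at each query leave the law unchanged.

## IV. Conclusions

We found the tradeoff between queries and regret for arbitrary erasure and flip sequences, with converses that apply to every code. The tradeoff is governed by the curvature of capacity as a function of the noise rate.

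The leading constants for flips remain open, as does the frontier outside the stated ranges of $q$. Our converses use the high-probability guarantee and the fact that the receiver speaks only when queried. Expected throughput and receiver-initiated feedback may obey different laws.

## Appendix A: Proof of Theorem III.1

**From the queue to the message.** Put $e_1\equiv1$ on $[0,\infty)$, and define

$$x_i(s)=\int_0^se_i,\qquad \nu_i(s)=e_i(s)\,\mu_i(x_i(s)),\qquad e_{i+1}=(e_i-c_i\nu_i)_+.$$

The substitution $y=x_i(s)$ shows that $\int\nu_i\le L_i$ and that $x_i(s)$ obeys (2). If $s$ is cleared, so is every smaller value, and $\sum_ic_i\nu_i\ge1$ almost everywhere on $[0,s]$. With $\lambda_{ij}=\int_{(j-1)\zeta}^{j\zeta}\nu_i$, we get

$$\sum_ic_i\lambda_{ij}\ge\zeta\quad\text{whenever } j\zeta\text{ is cleared}.\tag{10}$$

**The code.** Take $\lfloor1/\zeta\rfloor$ consecutive packets of $\lfloor(1-2\zeta)\zeta T\rfloor$ message bits. The seed gives each packet an independent, uniformly random codebook of length $T$. It also labels the slots of block $i$ independently. A slot is a pilot with probability $\zeta$, belongs to packet $j$ with probability $(1-\zeta)\lambda_{ij}/L_i$, and is otherwise idle. A slot of packet $j$ carries the corresponding bit of that packet's codeword. All other slots carry $0$.

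For erasures, the replies give $\hat p_i=p_i$. For flips, $\hat p_i$ is the number of flipped pilots divided by $\zeta TL_i$, truncated at $1$. Both terminals feed $c_i=C(\hat p_i)$ to the policy.

**Concentration.** Put $\sigma=\sqrt T\ln T$. Apply Hoeffding's inequality in each block, conditionally on the past. With probability $1-o(1/T)$, every count of clean or noisy slots with a given label is within $\sigma$ of its conditional mean. Then $TL_i|\hat p_i-p_i|=O(\sigma/\zeta)$. Also, the numbers $(n^0_{ij},n^1_{ij})$ of clean and noisy slots of packet $j$ in block $i$ are within $O(\sigma/\zeta)$ of $(1-\zeta)T\lambda_{ij}(1-\hat p_i,\hat p_i)$.

Let $F(u,v)=(u+v)\,C(v/(u+v))$, with $F(0,0)=0$. Moving its arguments within $[0,T]$ by at most $\Delta$, where $\Delta\ge1$, changes it by $O(\Delta\log T)$. Since $n\sigma\zeta^{-1}\log T=o(\zeta^2T)$, part 1 follows. By (10), if $j\zeta$ is cleared then

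$$S_j:=\sum_iF(n^0_{ij},n^1_{ij})\ge(1-\zeta)\zeta T-o(\zeta^2T).$$

This exceeds the packet size by at least $\zeta^2T/2$.

**Decoding.** The labels and replies are independent of the codebooks and the message, so we may condition on them. For erasures, a wrong codeword matches all unerased slots of packet $j$ with probability $2^{-S_j}$.

For flips, score a codeword by the sum over blocks of $F(\text{agreements},\text{disagreements})$ on the packet's slots, and choose the highest score. The true codeword scores $S_j$. Since $\binom Nk2^{-N}\le2^{-F(N-k,k)}$, a wrong one scores at least $S_j$ with probability at most $(T+1)^n2^{-S_j}$.

The receiver outputs the packets $j$ for which $j\zeta$ is cleared. A union bound gives decoding error $o(1/T)$. For cleared $s\le1$, the output has at least $\lfloor s/\zeta\rfloor\lfloor(1-2\zeta)\zeta T\rfloor\ge T(s-4\zeta)$ bits. ∎

## Appendix B: Proof of Theorem III.2

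We show that the total probability of any violation tends to zero.

**Part 1.** Hoeffding's inequality and the bound $|h(p)-h(p')|\le h(|p-p'|)$ give $C(p(z))\ge\psi(\bar\theta)-\kappa$, except with probability $O(1/T)$. Definition 2 then gives correctness and the bound on $K$. Given $U$ and all channel outputs, the decoded string is fixed. So the probability that it is correct while its posterior probability is below $2^{-T\kappa}$ is at most $2^{-T\kappa}$. Over all profiles, part 1 fails with probability $O(T^{-1/2})$.

**Part 2.** As likelihood ratios, $2^{-Tg_s(I)}$ and $2^{T(g_s(I)-g_1(I))}$ have expectation at most $1$. Conditioning on the whole message shows that $Tg_1(I)$ is a sum of bounded functions of the independent noise bits, with mean $T\psi(I)$. By the inequalities of Markov and Hoeffding, each instance of part 2 fails with probability smaller than any power of $1/T$.

**Part 3.** Condition on a value of $(U,M^s,Y^t)$ for which $I$ is free, and let $N=T|I|$. Both runs send the same inputs on $I$. Under our coupling, $Y_I$ is therefore obtained from $\tilde Y_I$ through a memoryless channel $V^N$. Here $V$ is an erasure channel of quality $\theta$ in case (a), and a flip channel of quality $\theta/\tilde\theta$ otherwise. The law $\tilde Q$ is uniform on bits, and $Q=\tilde QV$.

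Every law $\pi$ on one bit satisfies

$$D(\pi V\|Q)\le\alpha+\eta D(\pi\|\tilde Q).$$

In case (a) this is an identity. In case (b) it follows from (1). In case (c) it is the tangent bound at $\psi(\frac12)$ for the concave map of Theorem II.1, since $d\psi/d\theta=\operatorname{artanh}\theta/\ln2$. In all cases $\eta\le1$.

For a law $\pi$ on $N$ bits, expand $D(\pi V^N\|Q)$ by the chain rule. By convexity, each term can only increase if we condition on the past inputs of $V$ in place of its past outputs. Hence

$$D(\pi V^N\|Q)\le\alpha N+\eta D(\pi\|\tilde Q).\tag{11}$$

Let $P,\tilde P$ be the conditional laws of $Y_I,\tilde Y_I$, and let $\delta=T^{-10}$. For integers $a,b\in[-T,T]$, put

$$\mathcal A=\{\tilde y:\tilde P(\tilde y)\le2^a\tilde Q(\tilde y)\},\qquad\mathcal B=\{y:P(y)\ge2^bQ(y)\}.$$

Suppose that $(\tilde Y_I,Y_I)\in\mathcal A\times\mathcal B$ has probability at least $2\delta$. Then $\mathcal A_0=\{\tilde y\in\mathcal A:V^N(\mathcal B\mid\tilde y)\ge\delta\}$ has $\tilde P(\mathcal A_0)\ge\delta$. So $\pi=\tilde P(\cdot\mid\mathcal A_0)$ satisfies $D(\pi\|\tilde Q)\le a+\log(1/\delta)$.

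Let $\mathcal B^+$ be the Hamming neighborhood of $\mathcal B$ of radius $R=\sqrt{2N\ln(1/\delta)}$. Theorem II.2 gives $\pi V^N(\mathcal B^+)\ge1-\delta$. We have $Q(\mathcal B)\le2^{-b}$, and every letter has $Q$-probability at least $1/T$. Thus $Q(\mathcal B^+)\le2^{-b}T^{O(R)}$. By data processing,

$$D(\pi V^N\|Q)\ge(1-\delta)\log\frac1{Q(\mathcal B^+)}-1\ge b-O(R\log T).$$

With (11), this gives $b\le\alpha N+\eta a+O(\sqrt T\log^{3/2}T)$.

Every pair $(a,b)$ violating this inequality therefore defines an event of probability less than $2\delta$. There are $O(T^6)$ choices of $a,b,s,I$ and the two profiles. Outside the union of these events, and when part 2 holds, take $a=\lceil T\tilde g_s(I)\rceil$ and $b=\lfloor Tg_s(I)\rfloor$. These lie in $[-T,T]$, because both likelihood ratios are at most $2^N$. Part 3 follows. ∎

## Appendix C: Proof of Theorem III.3

**Upper bound.** Let $L'=L-2L^2$, and suppose that $s\le1$ is not cleared. By (2) and (7), the blocks fall into three groups.

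- If $x_i\ge L'$, then $x_{i+1}\le x_i-c_iL'$. These blocks have $\sum c_i\le s/L'$.
- If $L^2<x_i<L'$, then $x_{i+1}\le e^{-c_i}x_i$. These blocks have $\sum c_i\le\ln q+1$.
- If $x_i\le L^2$, then $x_{i+1}\le x_i-c_iL\sqrt{x_i}$, so $\sqrt{x_{i+1}}\le\sqrt{x_i}-c_iL/2$. These blocks have $\sum c_i\le2$.

Hence $s\ge L\sum_ic_i-(\ln q+7)/q$. Since $C$ is linear and $\zeta\le1/q$, Theorem III.1 gives the claim.

**Lower bound.** Put $\ell=\ln q$, and let the regret be at most $\rho T$. We may assume $1/q\le\rho\le\ell/q$. Cut the horizon into $J=\lfloor1/((\ell+1)\rho)\rfloor$ equal windows, so that $q/(2\ell^2)\le J\le q$. Cut each window into $q^3$ equal cells.

Apply Theorem III.2 to all profiles that are constant on cells and take values in $\{0,1/\ell,1\}$. Their number is bounded in terms of $q$. We take $T$ large enough for the theorem to apply and for $\kappa\le q^{-3}$.

We build one profile window by window. Suppose that it is fixed up to the start of a window $(t^-,t^+]$. Its *plain continuation* has quality $1/\ell$ on this window and $0$ afterwards. A *variant* switches to quality $1$ from some cell boundary until $t^+$. Put $w_0=\rho\ell/J$. If some variant has waste at least $w_0$ on the window, adopt it and call the window *wasteful*. Otherwise adopt the plain continuation on this window.

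Consider a window that is not wasteful. Let $s$ be the output length of the plain continuation. Part 1 of Theorem III.2 gives $s\ge\psi((0,t^-])+\rho/\ell-\kappa$. By (4), and because the quality is $0$ after $t^+$,

$$d_s(t^-)\ge\rho/(2\ell),\qquad d_s(t^+)=d_s(1)\le\kappa.$$

The $N$ queries inside the window cut it into $N+1$ free intervals. On such an interval $(t,t']$, use (4) until the first cell boundary, or until $t'$ if that comes first. On the remainder, use (6) with the variant that switches at this boundary, and bound its waste by $w_0+2\kappa$ using (5). Since $w_0\ge\ell/q^2$,

$$d_s(t')\ge(1-1/\ell)\,d_s(t)-w_0-O(q^{-3})\ge(1-1/\ell)\,d_s(t)-2w_0.$$

Iterating gives $\kappa\ge(1-1/\ell)^{N+1}\rho/(2\ell)-2\ell w_0$. Thus $(1-1/\ell)^{N+1}\le6\ell^3/J\le12\ell^5/q$, and

$$N\ge\ell^2-O(\ell\ln\ell).$$

The run of the final profile agrees on each window with the run adopted there. Since $\psi$ is linear, (5) bounds its total waste by $\rho+3\kappa$. Each window has waste at least $-\kappa$, so at most $2J/\ell$ windows are wasteful. Counting the queries in the others gives

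$$q\ge J(1-2/\ell)\bigl(\ell^2-O(\ell\ln\ell)\bigr)\ge\bigl(\ell-O(\ln\ell)\bigr)/\rho.\qquad∎$$

## Appendix D: Proof of Theorem III.4

The third term of (8) has mass

$$\iota_i=\frac{16}{W_i}\ln_+\frac{16}{W_i^2m_i^2}\le\frac1{16}.$$

The last two terms together have mass $\phi_i=64u_i+\iota_i\le1/8$. The first has mass between $b_iW_i$ and $b_iW_i+1/16$. Hence $b_i$ exists and $1/(2W_i)\le b_i\le1/W_i$. The definitions also give

$$L_{i+1}\le2L_i,\qquad m_{i+1}\le m_i(1+r_i/k_i),\qquad m_{i+1}\le m_i\ \text{ if } r_i\le1.\tag{12}$$

Fix any $c_1,\dots,c_n\in[0,1]$ and an $s$ that is **not** cleared, so that every $x_i$ is positive. Put

$$v_i=\frac{x_i}{E_i},\qquad H_i=\frac{x_i-x_{i+1}}{E_i}=\int_0^{v_i}\min(1,r_i^2f_i),\qquad G_i=2r_i-1+\frac{(r_i-1)^2}{k_i}.$$

We bound $\sum E_iG_i$ from below by the benchmark and from above by $s$, up to small errors. We drop the index when a single block is discussed.

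**Step 1: the benchmark.** Let $\Phi_i=\max_{a\ge a_0}(2aA_i-a^2t_i)$. The maximum is attained at $m_i$, and $2aA_i-a^2t_i\le\Phi_i-t_i(a-m_i)^2$ for $a\ge a_0$. Also,

$$2aa_i-a^2\le2m_ia_i-m_i^2+2(a_i-m_i)(a-m_i).$$

Multiply this by $L_i$, add the previous inequality, and maximize over $a$. Since $L_i/t_i\le1/k_i$, we get $\Phi_{i+1}\le\Phi_i+E_iG_i$. As $\Phi_1\le0$ and $t_{n+1}\le1$,

$$2aA_{n+1}-a^2\le\sum_iE_iG_i\qquad\text{for all }a\ge a_0.\tag{13}$$

**Step 2: large deficits.** Suppose first that $r^2b\ge1$, which implies $r\ge1$. Since $r\le1/m$, the first and third terms of (8) give $r^2f\ge1$ up to $y=\max(W,16r^2/W)$. As $s$ is not cleared,

$$v\ge H\ge\max(W,16r^2/W)\ge2r+8r^2/W\ge G+1.\tag{14}$$

Suppose instead that $r^2b<1$ and $v\ge W$. Keeping only the first term of (8),

$$H\ge(1-\phi)r^2-\int_0^\infty\bigl(r^2(1-8y)-1\bigr)_+dy\ge(1-\phi)r^2-\tfrac14(r-1)_+^2.\tag{15}$$

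Now use $r^2=2r-1+(r-1)^2$ and $\phi r^2\le2\phi+\frac14(r-1)^2$. In both cases we obtain

$$G\le H+2\phi-\tfrac14(1-r)_+^2\qquad\text{whenever }v\ge W.$$

Let $i_0$ be the first block with $v_i<W_i$, or $n+1$ if there is none. Multiply the last inequality by $E_i$ and sum over $i<i_0$. If $r_{i-1}<1$, then $E_i\le2E_{i-1}$ by (12). So the negative term of block $i-1$ covers the part of $2E_i\phi_i$ that involves $r_{i-1}$. Therefore

$$\sum_{i<i_0}E_iG_i\le s+\epsilon+2\sum_iE_i\iota_i.\tag{16}$$

**Step 3: finishing the deficit.** Assume $i_0\le n$, and let $Z=\max_{i\ge i_0}E_iW_i$, so that $x_{i_0}\le Z$. We claim that

$$\sum_{i\ge i_0}E_i\bigl(G_i+\tfrac12\bigr)\le BZ\tag{17}$$

for an absolute constant $B$ that does not depend on $\gamma$.

Blocks with $r<1/8$ contribute at most $0$. The other blocks satisfy $G+\frac12\le2r+r^2/k$, and we divide them into three types.

*Type 1: $v\ge W$.* Either (14) applies, or (15) gives $H\ge r^2/2$. In both cases $G+\frac12\le34H$. These blocks contribute at most $34x_{i_0}\le34Z$.

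*Type 2: $1/16\le v<W$.* By (14) we have $r^2b<1$, so $r\le k$ and $G+\frac12\le3r$. The slope in (8) gives $H\ge2^{-11}$, and the plateau gives $H\ge r^2v/(2W)$. Their geometric mean gives $H\ge2^{-6}r\sqrt{v/W}$. Hence

$$E_i\bigl(G_i+\tfrac12\bigr)\le192\,(x_i-x_{i+1})\sqrt{Z/x_i}\le384\sqrt Z\,\bigl(\sqrt{x_i}-\sqrt{x_{i+1}}\bigr).$$

These blocks contribute at most $384Z$.

*Type 3: $v<1/16$.* Here $f\ge1/2$ on $[0,v]$. Since $s$ is not cleared, $r^2<2$, so the block contributes at most $3E_i$. Moreover,

$$x_{i+1}\le(1-2^{-7})x_i,\qquad v_i>u_i.\tag{18}$$

The second inequality holds because the second term of (8) would otherwise clear $s$.

We next show that a Type 3 block with $i\ge2$ satisfies

$$x_i\le2^{15}\,\Xi,\qquad\text{where }\Xi=x_{i-1}^2/E_i.\tag{19}$$

If $r_{i-1}>k_{i-1}$, then (14) applies to block $i-1$. With (12), it gives $E_i\le8E_{i-1}r_{i-1}^2/k_{i-1}^2\le x_{i-1}$. Thus $x_i\le x_{i-1}\le\Xi$.

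Otherwise $E_i\le8E_{i-1}$ by (12). Integrating $(1-r^2f(y))_+\le2(1-r)_++8y$ in block $i-1$ gives

$$x_i\le2(1-r_{i-1})_+\,x_{i-1}+4x_{i-1}^2/E_{i-1}.$$

By (18), $(1-r_{i-1})_+\le2^6\sqrt{x_i/E_i}$. So $x_i\le2^7\sqrt{x_i\Xi}+32\,\Xi$, which implies (19).

Now fix a power of two $E$, and list the Type 3 blocks with $E\le E_i<2E$. Their values $\xi=x_i/E$ lie in $(2^{-11}\epsilon,1/8)$. By (18), (19) and the monotonicity of $x_i$, successive values satisfy

$$\xi'\le\min\{(1-2^{-7})\xi,\ 2^{15}\xi^2\}.$$

After a bounded number of entries we have $2^{15}\xi\le1/2$, and from then on this quantity is at least squared at each entry. So the list has $O(\ln\ln(1/\epsilon))$ entries, which is $O(\min_iW_i)$ by (9). Summing over $E\le\max_{i\ge i_0}E_i$ bounds the Type 3 contribution by $O(Z)$. This proves (17).

**Step 4: the remaining time pays for finishing.** Let block $j\ge i_0$ attain $Z$. The blocks starting in $[t_j,t_j+\tau_j]$ have $m_i\ge m_j/2$ and total length at least $\tau_j-\epsilon$. Since $\tau_jm_j^2=Z/\gamma$,

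$$\sum_{i\ge i_0}E_i\ge\tfrac14(Z/\gamma-\epsilon).$$

Choose $\gamma\le1/(8B)$. Then (17) gives $\sum_{i\ge i_0}E_iG_i\le\epsilon$, which also holds if $i_0=n+1$. With (13) and (16), every uncleared $s$ satisfies

$$s\ge2aA_{n+1}-a^2-2\epsilon-2\sum_iE_i\iota_i\qquad\text{for all }a\ge a_0.\tag{20}$$

**Step 5: the regret.** By (1), $\sqrt{C(p)}$ is the Euclidean norm of a sequence of nonnegative convex functions of $p$, so it is convex. Take $a=\sqrt{C(p(z))}\ge a_0$. Then

$$a\le\sum_iL_i\sqrt{C(p_i)}+2\epsilon\le A_{n+1}+\zeta+2\epsilon.$$

The last step uses part 1 of Theorem III.1, the bound $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ and Cauchy–Schwarz. So the right side of (20) is at least $C(p(z))-O(\epsilon+\zeta)-2\sum_iE_i\iota_i$.

Finally, $\iota_i=0$ when $W_i\ge4/a_0$, and $\ln_+x\le x$ always gives $E_i\iota_i\le256L_iW_i^{-3}$. Part 2 of Theorem III.1 completes the proof. ∎

## Appendix E: Proof of Theorem III.5

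**Upper bound.** Take $\beta=1/4$, $\epsilon=\omega^{-3}$ and $a_0=\sqrt\epsilon$. Then $W_i\ge\omega^{1/4}$, so (9) holds for large $\omega$. Throughout block $i$ we have $\min(t,1-t)\le2\tau_i$, so comparison with an integral gives $\sum_iL_i\tau_i^{-3/4}=O(1)$. Hence

$$n=\frac\omega\gamma\sum_iL_i\tau_i^{-3/4}=O(\omega),\qquad\sum_iL_iW_i^{-3}=\omega^{-3}\sum_iL_i\tau_i^{-3/4}=O(\omega^{-3}).$$

Choose $\omega$ to be a small constant times $q$, so that $n\le q$. Since $\zeta\le q^{-3}$, Theorem III.4 gives regret $O(T/q^3)$ when $C(p(z))\ge\epsilon$. For other $z$, any correct prefix meets this bound, and Theorem III.1 supplies one.

**Lower bound.** Let the regret be at most $\rho T$. Cut the horizon into $2q$ equal cells, and put $\theta=1/(16q)$ and $\psi_*=\psi(1/(4q))$. By (1), $\psi_*\ge1/(32q^2)$ and $\psi(\theta)\le\psi_*/16$. Apply Theorem III.2 to the constant profile $\theta$ and to the $2q$ profiles obtained by raising one cell to quality $1/2$.

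Let $s$ be the output length of the constant run. By (3) and parts 1 and 2, $g_s(\mathbb I)\ge s-2\kappa$. Consequently,

$$s\le\psi(\theta)+3\kappa,\qquad\sum_{\text{cells }I}\bigl(\psi(I)-g_s(I)\bigr)\le\rho+3\kappa.$$

Every summand is at least $-\kappa$, and at least $q$ cells are free. So some free cell $I$ has $\psi(I)-g_s(I)\le\rho/q+2\kappa$. Mark with a tilde the run in which this cell is raised. Part 3, in case (c), gives

$$\tilde\psi(I)-\tilde g_s(I)\le\frac{\rho/q+3\kappa}{3\theta^2}=O(q\rho+q^2\kappa).$$

In that run, $\tilde d_{\tilde K}(1)\le\kappa\le\tilde d_s(1)+\kappa$. Expanding both deficits by (3) and using part 2,

$$\tilde K\le s+\tilde g_{\tilde K}(\mathbb I)-\tilde g_s(\mathbb I)+\kappa\le2\psi(\theta)+\tilde\psi(I)-\tilde g_s(I)+7\kappa.$$

The raised profile has mean at least $1/(4q)$, so part 1 gives $\tilde K\ge\psi_*-\rho-\kappa$. Therefore $\frac78\psi_*=O(q\rho+q^2\kappa)$. Since $q^4\kappa\to0$ in the stated range, $\rho=\Omega(q^{-3})$. ∎

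## Appendix F: Proof of Theorem III.6

Constants in this appendix may depend on $p_0$.

**Upper bound.** Take $\beta=0$ and $a_0=\sqrt{C(p_0)}$. Let $\epsilon$ be a small constant times $\rho$, and let $\omega=\max\{16,4/a_0,\ln\ln(1/\epsilon)\}$. Then (9) holds, and the sum in Theorem III.4 is empty. Since $\zeta\le\rho^{10/9}$, the regret is at most $\rho T$. The number of blocks is

$$n=\frac\omega\gamma\sum_i\frac{L_i}{\tau_i}=O\bigl(\log(1/\rho)\log\log(1/\rho)\bigr).$$

**Lower bound.** Put $\theta_0=1-p_0$, and call the times $1-j\rho\ge1-p_0/2$, for positive integers $j$, *grid points*. Consider the constant profile $\theta_0$, together with the profiles that switch permanently at a grid point to one of the following qualities:

- $0$;
- $\theta_0/\sqrt{1-\Delta}$, where $\Delta\le p_0$ is a positive multiple of $\rho$.

There are $O(\rho^{-2})\le\sqrt T$ profiles. All qualities are at most $\sqrt{1-p_0}$. Every expected flip rate is at most $3p_0/4$, so $p(z)\le p_0$ except with exponentially small probability. Theorem III.2 applies, and $\kappa\le\rho$.

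For a switch to $\theta_0/\sqrt{1-\Delta}$ at time $1-u$, Taylor expansion at $\theta_0$ bounds the gap $\psi(\mathbb I)-\psi(\bar\theta)$ by $O(u\Delta^2)$. By (5), every interval in that run satisfies

$$\tilde w(I)\le O(u\Delta^2+\rho).\tag{21}$$

*A deficit must vanish on each time scale.* Let $\Lambda$ be a large integer constant, and let $\tau$ be a multiple of $\rho$ with $\sqrt\rho\le\tau\le p_0/(2\Lambda)$. Let $s$ be the output length of the run that switches to $0$ at time $1-\tau$. Then

$$s\ge\psi((1-\tau)\theta_0)-2\rho\ge\psi(\theta_0)-O(\tau),$$

with an implied constant independent of $\Lambda$. That run agrees with the constant run until $1-\tau$, and its deficits do not change afterwards. Choose $\Lambda$ large enough and use (4). In the constant run we obtain

$$d_s(1-\Lambda\tau)\ge s-(1-\Lambda\tau)\psi(\theta_0)-2\kappa\ge\tau,\qquad d_s(1-\tau)\le\kappa.\tag{22}$$

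*One query can at best square the deficit.* Let $(t,t']$ be a free interval of the constant run inside the window $(1-\Lambda\tau,1-\tau]$. Use (4) until the first grid point, or until $t'$ if that comes first. On the remainder, use (6) with $\eta=1-\Delta$, together with (21). For a constant $B\ge1/p_0$, this gives

$$d_s(t')\ge\Delta\,d_s(t)-B(\tau\Delta^2+\rho)\qquad\text{for all }\Delta\in[0,p_0].\tag{23}$$

Here we rounded $\Delta$ down to a multiple of $\rho$. This costs $O(\rho)$, since $d_s\le3$ by (3) and part 2 of Theorem III.2.

Suppose that $d_s(t)\ge f\tau$ with $f\le1$. Taking $\Delta=f/(2B)$ in (23), and using $\rho\le\tau\sqrt\rho$, we get

$$d_s(t')\ge\frac{f^2}{8B}\,\tau\qquad\text{provided that }\frac{f^2}{8B}\ge B\sqrt\rho.$$

The queries cut the window into free intervals. By (22) and induction, the deficit after $j$ of them is at least $(8B)^{1-2^j}\tau$, as long as $(8B)^{1-2^j}\ge B\sqrt\rho$. Such a deficit is at least $B\rho>\kappa$, so by (22) the window has not yet ended. The window therefore contains at least $\log\log(1/\rho)-O(1)$ queries.

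*Counting the scales.* The choices $\tau=\Lambda^j\rho\lceil\rho^{-1/2}\rceil\le p_0/(2\Lambda)$, for $j=0,1,\dots$, give $\Omega(\log(1/\rho))$ disjoint windows. The constant run therefore makes $\Omega(\log(1/\rho)\log\log(1/\rho))$ queries. ∎
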